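# Quantizing the Data in the Data Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data block model (DBM), every vertex of a stochastic block model with $k$ communities carries a data file. Exact recovery in this model is governed by the Chernoff–TV divergence of Asadi, Davoodi, Javadi and Parvaresh (2026). We ask how small an alphabet the files can be reduced to, one vertex at a time, before exact recovery is lost.

If the divergence exceeds its threshold by $\varepsilon$, then the number of symbols needed for the worst data distribution does not grow with the graph, and equals $(C+o(1))\varepsilon^{-\nu}$ as $\varepsilon\to0$. We determine both $C$ and $\nu$. The exponent counts isolated touching pairs in a packing of relative-entropy balls. It is at most $\lfloor k/2\rfloor$, and this bound is attained, whereas any fixed rule for rounding likelihood ratios needs order $\varepsilon^{-(k-1)}$ symbols. For two symmetric communities with Gaussian data, we show that the answer has order $\varepsilon^{-1/2}$ and find the constant.

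## 1 Introduction

### 1.1 Motivation and Context

The stochastic block model (SBM) is the standard test bed for community detection. At logarithmic degree, the communities can be recovered without error if every pair of them has Chernoff–Hellinger (CH) divergence above one. They cannot be if some pair has divergence below one (Abbe and Sandon, 2015).

The DBM attaches to each vertex a file whose distribution depends on its community. It arose in the study of compression (Abbe, 2016; Asadi, Abbe and Verdú, 2017). Asadi et al. (2026) located its exact recovery threshold by means of the Chernoff–TV divergence.

This divergence has an unusual feature. Chernoff information uses one tilting parameter, while the Chernoff–TV divergence chooses a separate one for each data symbol. Merging two symbols forces them to share a parameter, and can move the threshold. The size of the alphabet is therefore a resource, which suggests the following question.

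> Each vertex must replace its file by one of $M$ symbols, without seeing the graph or the other files. How large must $M$ be for exact recovery to survive?

The obvious method is to round the $k-1$ log-likelihood ratios of each file. We show that about half of these dimensions are always unnecessary. Exact recovery constrains only pairs of communities, and monotone pairwise constraints on $k$ numbers leave a frontier of dimension at most $\lfloor k/2\rfloor$.

### 1.2 Further Related Work

Exact recovery with side information has been studied for discrete features (Saad and Nosratinia, 2018), Gaussian features (Abbe, Fan and Wang, 2022) and general attributes (Dreveton, Fernandes and Figueiredo, 2023; Asadi et al., 2026). These works take the data channel as given. Gadde et al. (2016) and Basu et al. (2026) limit the number of queries, rather than the precision of each observation. To our knowledge, the alphabet size needed to retain the threshold has not been studied.

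Quantization for hypothesis testing is classical. Tsitsiklis (1993) established optimality properties of likelihood-ratio quantizers. For smooth $d$-dimensional observations, high-resolution theory gives a loss of order $M^{-2/d}$ in error exponent (Benitz and Bucklew, 1989; Gupta and Hero, 2003). Pensia, Jog and Loh (2024) bound the loss in Hellinger divergence using geometric bins of likelihood ratios, a device we also use.

The closest result in form is that of Kartowsky and Tal (2019). They show that reducing a channel with $k$ inputs to $M$ outputs costs order $M^{-2/(k-1)}$ in mutual information, in the worst case. For exact recovery we find the different law $M^{-1/\nu}$, where $\nu$ depends on the graph parameters.

Three other ideas have counterparts below. Witsenhausen (1976) described zero-error coding through conflicts between pairs of symbols. Our codebooks are approximate Pareto sets, for which the general bound has order $\varepsilon^{-(k-1)}$ (Papadimitriou and Yannakakis, 2000). Finally, the role of $\nu$ resembles that of induced matchings in bounding the number of maximal independent sets (Balas and Yu, 1989).

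### 1.3 Our Contributions

1. We determine the worst-case number of symbols, $(C+o(1))\varepsilon^{-\nu}$, for any number of communities.
2. The converse allows randomized quantizers that differ between vertices, and shows that the success probability tends to zero.
3. We construct a quantizer with $O(\varepsilon^{-\lfloor k/2\rfloor})$ symbols that works for all graph parameters at once. Its exponent is optimal.
4. We show that fixed likelihood-ratio rules need $\Theta(\varepsilon^{-(k-1)})$ symbols, and we solve the symmetric two-community Gaussian case.

### 1.4 Paper Organization

Section 2 sets up the problem, and Section 3 rewrites the Chernoff–TV divergence geometrically. Section 4 states and proves the main theorems. Section 5 treats fixed rules and Gaussian data, and Section 6 concludes.

### 1.5 Notation

We write $[k]=\{1,\dots,k\}$ and $\log_n x=\log x/\log n$. Inequalities, maxima $\vee$ and suprema of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. The product Poisson law with mean $\boldsymbol\mu$ is $\mathcal P_{\boldsymbol\mu}$. The limit $n\to\infty$ is always taken before $\varepsilon\to0$.

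## 2 Models and Definitions

Fix $k\ge2$, a positive probability vector $P=(p_1,\dots,p_k)$, and a symmetric $k\times k$ matrix $\mathbf Q$ with positive entries and distinct columns. Let $\boldsymbol\mu_s$ have coordinates $\mu_{s,\ell}=p_\ell Q_{\ell s}$.

**Definition 2.1 (DBM).** A *channel* $K$ consists, for each $n$, of distributions $K_1,\dots,K_k$ on a finite alphabet $\mathcal U^{(n)}$ of arbitrary size. The labels $X_1,\dots,X_n$ are i.i.d. with law $P$. Given the labels, each pair $\{v,v'\}$ is an edge of $G_n$ with probability $Q_{X_vX_{v'}}\log n/n$, and each vertex $v$ receives a file $U_v\sim K_{X_v}$, all independently. *Exact recovery* means finding all labels, up to a permutation of $[k]$, with probability $1-o(1)$.

**Definition 2.2 (Quantization).** An *$M$-level scheme* consists, for each $n$, of maps $q_v:\mathcal U^{(n)}\to[M]$ for $v\in[n]$. The maps may depend on $P,\mathbf Q,K$, and on randomness that is independent of the DBM and known to the estimator. We write $M(K)$ for the least $M$ such that some $M$-level scheme permits exact recovery from $G_n$ and $(q_v(U_v))_{v\in[n]}$.

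Our constructions use the same deterministic map $q$ at every vertex. The result is again a DBM, whose channel we denote by $qK$.

## 3 Preliminaries

For $s\ne t$ and $\lambda\in[0,1]$, put
$$\psi_{st}(\lambda)=\sum_{\ell=1}^k\Big(\lambda\mu_{s,\ell}+(1-\lambda)\mu_{t,\ell}-\mu_{s,\ell}^{\lambda}\mu_{t,\ell}^{1-\lambda}\Big).$$
This function is analytic, vanishes at $0$ and $1$, and has $\psi_{st}''<0$. Its maximum is the CH-divergence $D_+(s,t)$. We call $\{s,t\}$ a *hard pair* if $D_+(s,t)<1$.

**Definition 3.1 (Chernoff–TV separation; Asadi et al., 2026).** Let
$$D_{s,t}(K)=\liminf_{n\to\infty}\ -\log_n\sum_{u}\min_{\lambda\in[0,1]}\sum_{\mathbf d\in\mathbb Z_+^k}\big(K_s(u)\mathcal P_{\boldsymbol\mu_s\log n}(\mathbf d)\big)^{\lambda}\big(K_t(u)\mathcal P_{\boldsymbol\mu_t\log n}(\mathbf d)\big)^{1-\lambda},$$
and let $D(K)=\min_{s\ne t}D_{s,t}(K)$.

**Theorem 3.2 (Asadi et al., 2026, Theorems 4.4 and 4.5).** *If $D(K)>1$, exact recovery is achievable in polynomial time. If $D(K)<1$, it is impossible.*

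Our proofs use only the first statement, and only for alphabets of bounded size.

For a symbol or set of symbols $B$, define its *exponent vector* by $r_s(B)=1+\log_nK_s(B)\le1$. The expected number of vertices of community $s$ with a file in $B$ has order $n^{r_s(B)}$. Define
$$F_{st}(x,y)=\min_{\lambda\in[0,1]}\big[\lambda x+(1-\lambda)y-\psi_{st}(\lambda)\big],\qquad F(\mathbf r)=\max_{s\neq t}F_{st}(r_s,r_t),$$
with $F_{st}=-\infty$ if an argument is $-\infty$. The Poisson factors in Definition 3.1 sum to $n^{-\psi_{st}(\lambda)}$, so
$$D_{s,t}(K)=1-\limsup_{n\to\infty}\log_nZ_{st},\qquad Z_{st}=\sum_un^{F_{st}(r_s(u),r_t(u))}.\tag{1}$$

We also need the Poisson rate function and the error-exponent curve of Hoeffding (1965):
$$I_s(\mathbf z)=\sum_\ell\Big(z_\ell\log\frac{z_\ell}{\mu_{s,\ell}}-z_\ell+\mu_{s,\ell}\Big),$$
$$\alpha_{st}(\lambda)=\psi_{st}(\lambda)+(1-\lambda)\psi_{st}'(\lambda),\qquad \beta_{st}(\lambda)=\psi_{st}(\lambda)-\lambda\psi_{st}'(\lambda).$$
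We call $\{(\alpha_{st}(\lambda),\beta_{st}(\lambda)):0<\lambda<1\}$ the *contact curve* of $(s,t)$.

**Lemma 3.3.**

1. *$F_{st}$ is nondecreasing and $F_{st}(x+h,y+h)=F_{st}(x,y)+h$, so it is 1-Lipschitz in the maximum norm. Also $F_{st}(x,y)\le\min\{x,y\}$ and $F_{st}(x,x)=x-D_+(s,t)$.*
2. *The minimizer $\lambda_{st}(x,y)$ is unique and continuous, and $\nabla F_{st}=(\lambda_{st},1-\lambda_{st})$. The function $F_{st}$ is analytic wherever $0<\lambda_{st}<1$.*
3. *The zeros of $F_{st}$ in $(0,\infty)^2$ form the contact curve, whose parameter $\lambda$ is the minimizer. This curve is the graph of an analytic bijection $(0,\alpha_{st}(0))\to(0,\beta_{st}(1))$ with negative derivative.*
4. *If two points $(x,y),(\tilde x,\tilde y)$ of a compact arc of the contact curve approach each other, then uniformly, with $\lambda=\lambda_{st}(x,y)$,*
$$F_{st}(x\vee\tilde x,\,y\vee\tilde y)=(\lambda+o(1))|x-\tilde x|=(1-\lambda+o(1))|y-\tilde y|.$$
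5. *$F_{st}(x,y)=\max_{\mathbf z}\min\{x-I_s(\mathbf z),\,y-I_t(\mathbf z)\}$, and the maximum is attained at a positive vector.*

*Proof.* We drop the subscripts $st$. Part 1 is immediate from the definition. Part 2 follows from $\psi''<0$ and the envelope and implicit function theorems.

For part 3, a minimizer at an endpoint would give $F\in\{x,y\}$, which is positive. A zero therefore corresponds to an interior $\lambda$ with $x-y=\psi'(\lambda)$ and $\lambda x+(1-\lambda)y=\psi(\lambda)$. These equations say that $(x,y)=(\alpha(\lambda),\beta(\lambda))$. The rest follows from $\alpha(1)=\beta(0)=0$, $\alpha'=(1-\lambda)\psi''$ and $\beta'=-\lambda\psi''$.

For part 4, we may assume $\tilde x\ge x$, so that $\tilde y\le y$. The left side equals both $F(\tilde x,y)-F(x,y)$ and $F(\tilde x,y)-F(\tilde x,\tilde y)$. Apply the mean value theorem.

For part 5, let $\lambda$ be the minimizer. The function $\lambda I_s+(1-\lambda)I_t$ has minimum $\psi(\lambda)$, attained at $z_\ell=\mu_{s,\ell}^\lambda\mu_{t,\ell}^{1-\lambda}$. Hence the stated maximum is at most $F$. At this $\mathbf z$ we have $I_s=\alpha(\lambda)$ and $I_t=\beta(\lambda)$. With $g=x-y-\psi'(\lambda)$, it follows that
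$$x-I_s(\mathbf z)=F+(1-\lambda)g,\qquad y-I_t(\mathbf z)=F-\lambda g.$$
Optimality of $\lambda$ on $[0,1]$ gives $(1-\lambda)g\ge0\ge\lambda g$, so both quantities are at least $F$. ∎

## 4 Main theoretical results

Except in Theorem 4.8, we assume that **some pair is hard and no pair has $D_+(s,t)=1$**. If all CH-divergences exceed one, the data are not needed at all.

### 4.1 Packings and the contact number

By Lemma 3.3(5), $F(\mathbf r)\le0$ holds exactly when the open balls $\{I_s<r_s\}$, $s\in[k]$, are disjoint. This explains the following terminology.

**Definition 4.1 (Contact number).** A *packing* is a vector of radii $\mathbf r\in[0,1]^k$ with $F(\mathbf r)\le0$. Its *contact graph* has vertex set $\{s:r_s>0\}$. Two such vertices are adjacent, or *touch*, if $F_{st}(r_s,r_t)=0$. The *contact number* $\nu=\nu(P,\mathbf Q)$ is the largest $j$ such that some packing with all radii below one has a contact graph consisting of $j$ disjoint edges.

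A zero radius imposes no constraint on the others, since $F_{st}(0,y)\le0$ for every $y$.

**Proposition 4.2.** *Let $\mathcal H$ be the graph of hard pairs. Then $\nu$ is at least the size of a largest induced matching of $\mathcal H$, and at most the size of a largest matching. In particular, $1\le\nu\le\lfloor k/2\rfloor$.*

*Proof.* We have $F_{st}(r_s,r_t)\le r_s\vee r_t-D_+(s,t)$. So when the radii are below one, every pair that is not hard has $F_{st}<0$. This gives the upper bound. For the lower bound, give both ends of each edge $st$ of an induced matching the radius $D_+(s,t)$, and set the other radii to zero. ∎

Let $\mathcal M$ be the set of packings that are maximal in the coordinatewise order. By compactness, every packing lies below an element of $\mathcal M$. The *type* $\tau$ of a maximal packing records its contact graph and which radii equal one. There are finitely many types. A component of the contact graph is *free* if none of its radii equals one. We denote the free components by $\Gamma_1,\dots,\Gamma_{j(\tau)}$.

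By Lemma 3.3(3), one radius in a component determines all the others. The type therefore fixes every radius outside the free components.

In each $\Gamma_i$, choose a root and a spanning tree. Let $J_i$ be the set of root radii $x_i$ for which the contact equations along the tree have a solution in $(0,1)^{\Gamma_i}$. By Lemma 3.3(3), $J_i$ is an open interval, and each coordinate $r_s(x_i)$ of the solution is analytic with nonvanishing derivative $\dot r_s$. Thus the maximal packings of type $\tau$ are
$$\mathbf r(\mathbf x),\qquad \mathbf x\in\Omega_\tau\subseteq J_1\times\dots\times J_{j(\tau)},$$
for some set $\Omega_\tau$.

**Lemma 4.3.** *Every free component contains an edge, and $j(\tau)\le\nu$. If $j(\tau)\ge1$, the boundary of $\Omega_\tau$ has Lebesgue measure zero.*

*Proof.* A radius in $(0,1)$ that touches nothing can be increased, so each free component of a maximal packing has an edge. Keep one edge from each free component and set all other radii to zero. The resulting packing shows that $j(\tau)\le\nu$.

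A packing is maximal exactly when no single radius can be increased. A radius that touches another cannot be increased, by Lemma 3.3(2) and (3).

A zero radius $r_s$ can be increased exactly when $r_t<\beta_{st}(1)$ for all $t\ne s$. Sufficiency follows from Lemma 3.3(3). For necessity, strict concavity gives $\psi_{st}(\lambda)<(1-\lambda)\beta_{st}(1)$ for $\lambda<1$. Hence $F_{st}(x,y)>0$ whenever $x>0$ and $y\ge\beta_{st}(1)$.

Membership in $\Omega_\tau$ is therefore decided by the signs of finitely many continuous functions on $\prod_iJ_i$. It suffices to show that each is constant or has a null zero set.

- Each function $r_t(\mathbf x)-\beta_{st}(1)$ is constant or strictly monotone in one variable.
- The remaining functions are $F_{st}(r_s(\mathbf x),r_t(\mathbf x))$ with both radii positive. Such a function is constant if neither index lies in a free component.
- If $s\in\Gamma_i$ and $t\notin\Gamma_i$, its $x_i$-derivative at any zero is $\lambda_{st}\dot r_s\ne0$.
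- If $s,t\in\Gamma_i$, it is a function on $J_i$ that is analytic near each of its zeros. Its non-isolated zeros form an open and closed subset of $J_i$. So it vanishes identically or has only isolated zeros. ∎

**Definition 4.4 (Contact volume).** For $x\in J_i$, let
$$\omega_i(x)=\max\big\{\lambda_{st}(r_s(x),r_t(x))\,|\dot r_s(x)|:\ s,t\in\Gamma_i\text{ adjacent in }\tau\big\}.$$
The *contact volume* is
$$C=C(P,\mathbf Q)=\sum_{\tau:\ j(\tau)=\nu}\ \int_{\Omega_\tau}\prod_{i=1}^{\nu}\omega_i(x_i)\,d\mathbf x .$$

Each $\omega_i$ is continuous and positive. Since $\omega_i\le\sum_{s\in\Gamma_i}|\dot r_s|$ and the radii are monotone, $\int_{J_i}\omega_i\le k$. Hence $C<\infty$. A change of variables shows that the choice of roots does not matter.

We use the coordinates $\theta_i=\int^{x_i}\omega_i$, in which $C$ is the total volume of the sets $\Omega_\tau$ with $j(\tau)=\nu$. In these coordinates, the cost of merging two nearby packings is the maximum norm.

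**Lemma 4.5.** *Let $j(\tau)\ge1$, and let $R$ be a compact subset of the interior of $\Omega_\tau$. Uniformly for $\mathbf x,\tilde{\mathbf x}\in R$, as $\mathbf x-\tilde{\mathbf x}\to0$,*
$$F\big(\mathbf r(\mathbf x)\vee\mathbf r(\tilde{\mathbf x})\big)=(1+o(1))\,\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|_\infty .$$

*Proof.* Consider the contribution of each pair to the maximum defining $F$. A pair containing a zero radius contributes at most zero. So does a touching pair outside the free components, because its radii are constant. A non-touching pair of positive radii has $F_{st}$ negative and bounded away from zero on $R$, so its contribution is eventually negative.

By Lemma 3.3(4), a touching pair in $\Gamma_i$ contributes $(\lambda_{st}|\dot r_s|+o(1))|x_i-\tilde x_i|$. The maximum over the pairs in $\Gamma_i$ is $(\omega_i(x_i)+o(1))|x_i-\tilde x_i|=(1+o(1))|\theta_i-\tilde\theta_i|$. ∎

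### 4.2 The number of symbols needed for exact recovery

For $0<\varepsilon\le1$, define
$$M^*(\varepsilon)=\sup\{M(K):\ D(K)\ge1+\varepsilon\}.$$

**Theorem 4.6 (Achievability).** *As $\varepsilon\to0$, we have $M^*(\varepsilon)\le(C+o(1))\varepsilon^{-\nu}$. The bound is achieved with the same deterministic quantizer at all vertices and a polynomial-time estimator.*

**Theorem 4.7 (Converse).** *We have $C>0$. For every $\delta>0$ and all sufficiently small $\varepsilon$, there is a channel with $D(K)\ge1+\varepsilon$ on which every scheme with at most $(1-\delta)C\varepsilon^{-\nu}$ levels has exact recovery probability tending to zero.*

Together, the theorems give
$$M^*(\varepsilon)\sim C\varepsilon^{-\nu}.$$
In bits, each vertex must keep $\nu\log_2(1/\varepsilon)+\log_2C+o(1)$.

The next theorem does not require the quantizer to know the graph parameters.

**Theorem 4.8 (One quantizer for all graphs).** *For every channel $K$ and every $0<\varepsilon\le1$, there is a quantizer $q$, depending only on $K$ and $\varepsilon$, with at most*
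$$(k-1)^k\big(\lceil2/\varepsilon\rceil+1\big)^{\lfloor k/2\rfloor}$$
*levels, such that for every $(P,\mathbf Q)$ and all $s\ne t$,*
$$D_{s,t}(qK)\ge\min\{D_{s,t}(K)-\varepsilon,\ 2\}.$$

Theorems 4.6 and 4.8 are proved in Subsection 4.4, and Theorem 4.7 in Subsection 4.5.

**Corollary 4.9 (Two communities).** *For $k=2$, we have $M^*(\varepsilon)\sim C/\varepsilon$, where*
$$C=\int_{\{\lambda\in(0,1):\ \alpha_{12}(\lambda)<1,\ \beta_{12}(\lambda)<1\}}\lambda(1-\lambda)\,|\psi_{12}''(\lambda)|\,d\lambda .$$
*If $I_1(\boldsymbol\mu_2)\le1$ and $I_2(\boldsymbol\mu_1)\le1$, then $C=2\int_0^1\psi_{12}(\lambda)\,d\lambda$.*

*Proof.* Here $\nu=1$. The maximal packings with a free component are the points of the contact curve in $(0,1)^2$. Along this curve, $\omega_1\,|dx|=\lambda|\alpha_{12}'(\lambda)|\,d\lambda$, which gives the first formula. Since $\alpha_{12}(0)=I_1(\boldsymbol\mu_2)$ and $\beta_{12}(1)=I_2(\boldsymbol\mu_1)$, the additional hypothesis makes the domain all of $(0,1)$. Integrate by parts twice. ∎

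In the latter case, the height of $\psi_{12}$ determines the SBM threshold, while the area under it determines the alphabet size.

**Example 4.10 (Symmetric communities).** Let $P$ be uniform, and let $\mathbf Q$ have diagonal entries $a$ and off-diagonal entries $b<a$. Put $T=\log(a/b)$. All pairs share
$$\psi(\lambda)=\frac{a+b-2\sqrt{ab}\cosh((\lambda-\frac12)T)}{k},\qquad D_+=\frac{(\sqrt a-\sqrt b)^2}{k}<1 .$$
The larger radius of a touching pair is at least $D_+$, and any two radii of at least $D_+$ in a packing touch. Hence $\nu=1$ for every $k$, although every pair is hard.

The largest radius $x$ of a maximal packing is at least $D_+$, because $D_+\mathbf 1$ is a packing. The other radii are then at most $D_+$ and do not obstruct each other. So they all take the largest value compatible with $x$.

The maximal packings with a free component therefore form $k$ arcs, one for each position of the largest radius. Consequently,
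$$C=k\int_{\{0<\lambda<1/2:\ \alpha(\lambda)<1\}}\lambda(1-\lambda)|\psi''(\lambda)|\,d\lambda .$$
If $(a-b)T\le k$, then $\alpha(0)\le1$, and we obtain
$$M^*(\varepsilon)\sim\frac1\varepsilon\left(a+b-\frac{2(a-b)}{\log(a/b)}\right).$$

**Example 4.11 (Paired communities).** Let $P$ be uniform, and choose $j\ge1$ disjoint pairs in $[k]$. Set $Q_{st}/k$ equal to $5$ if $s=t$, to $4$ on the chosen pairs, and to $1$ otherwise.

A chosen pair has $D_+=(\sqrt5-2)^2<1$. Every other pair has $D_+\ge\psi_{st}(1/2)\ge(\sqrt5-1)^2>1$. Proposition 4.2 gives $\nu=j$, and this persists under small changes of $(P,\mathbf Q)$. Thus every exponent from $1$ to $\lfloor k/2\rfloor$ occurs on an open set of parameters. In particular, the exponent in Theorem 4.8 is optimal.

### 4.3 Two-Stage Quantizer

The first stage groups symbols with nearly equal likelihood ratios. Put $\sigma(u)=\max_sK_s(u)$, and discard symbols with $\sigma(u)=0$. For $\gamma>1$ and $L=\lceil3\log_\gamma n\rceil$, the *$\gamma$-cell* of $u$ is determined by the integers
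$$\min\Big\{\Big\lfloor\log_\gamma\frac{\sigma(u)}{K_s(u)}\Big\rfloor,\ L\Big\},\qquad s\in[k].$$
One of these integers is zero, so there are at most $k(L+1)^{k-1}$ cells.

**Lemma 4.12.** *For every $\gamma$-cell $B$, every $(P,\mathbf Q)$ and all $s\ne t$,*
$$n^{F_{st}(r_s(B),r_t(B))}\le\max\{\gamma Z_{st},\ kn^{-2}\}.$$

*Proof.* Let $\sigma(B)=\sum_{u\in B}\sigma(u)\le k$. If the $s$-th integer equals $L$, then $K_s(B)\le kn^{-3}$, and the claim follows from $F_{st}\le r_s$. The same holds for $t$.

Otherwise, for $i\in\{s,t\}$, the ratio $K_i(u)/\sigma(u)$ varies by a factor of at most $\gamma$ on $B$. Hence $K_i(u)\ge\frac{\sigma(u)}{\gamma\sigma(B)}K_i(B)$. By Lemma 3.3(1),
$$n^{F_{st}(r_s(u),r_t(u))}\ge\frac{\sigma(u)}{\gamma\sigma(B)}\,n^{F_{st}(r_s(B),r_t(B))}.$$
Sum over $u\in B$. ∎

The quantizer takes as input a codebook $\mathbf w^1,\dots,\mathbf w^M\in\mathbb R^k$, with $M$ bounded in $n$.

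1. **Binning.** Find the $2$-cell $B$ that contains the file.
2. **Domination.** Output the first index $m$ with $\mathbf r(B)\le\mathbf w^m$.

By Lemma 4.12 and (1), uniformly over the $2$-cells,
$$F_{st}(r_s(B),r_t(B))\le1-\min\{D_{s,t}(K),3\}+o(1).\tag{2}$$
Suppose that every cell is dominated by a codeword. There are only $n^{o(1)}$ cells, so level $m$ has exponent vector at most $\mathbf w^m+o(1)$. Applying (1) to $qK$ gives
$$D_{s,t}(qK)\ge1-\limsup_{n\to\infty}\max_mF_{st}(w^m_s,w^m_t).\tag{3}$$
It remains to find small codebooks.

### 4.4 Proof of Sufficiency

*Proof of Theorem 4.8.* Let $N=\lceil2/\varepsilon\rceil$ and $\Lambda=\{-1,-1+2/N,\dots,1\}$. For each $2$-cell $B$, round every coordinate of $\mathbf r(B)$ up to $\Lambda$, obtaining $\bar{\mathbf r}(B)$.

Let $\mathcal W$ consist of the vectors $\mathbf w\in\Lambda^k$ such that, for every $s\ne t$, some cell $B$ satisfies both $w_s\le\bar r_s(B)$ and $w_t\le\bar r_t(B)$. The cell may depend on the pair. Take the maximal elements of $\mathcal W$ as the codebook. This codebook does not depend on $(P,\mathbf Q)$, and it dominates every cell because $\bar{\mathbf r}(B)\in\mathcal W$.

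By Lemma 3.3(1),
$$F_{st}(\bar r_s(B),\bar r_t(B))\le\max\{-1,\ F_{st}(r_s(B),r_t(B))+\varepsilon\}.$$
Together with (2) and (3), this proves the bound on $D_{s,t}(qK)$.

To count the codewords, put $h_{st}(y)=\max\{\bar r_s(B):\bar r_t(B)\ge y\}$, with $\max\emptyset=-\infty$. The constraint on the pair $\{s,t\}$ is equivalent to $w_s\le h_{st}(w_t)$. If $\mathbf w$ is maximal, then each $s$ has some $\pi(s)\ne s$ with
$$w_s=h_{s,\pi(s)}(w_{\pi(s)}).$$
There are $(k-1)^k$ possible maps $\pi$. Each has at most $\lfloor k/2\rfloor$ cycles, since it has no fixed point. Iterating $\pi$ leads every index into a cycle, so $\mathbf w$ is determined by $\pi$ and one coordinate on each cycle. This gives the stated count. ∎

For the sharp constant, we build the codebook from packings.

**Lemma 4.13.** *Suppose that $\mathcal M$ is covered by nonempty sets $S_1,\dots,S_M$, each consisting of maximal packings of a single type. Suppose also that*
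$$\sup_{\mathbf r,\tilde{\mathbf r}\in S_m}F(\mathbf r\vee\tilde{\mathbf r})<\varepsilon\qquad\text{for all }m.\tag{4}$$
*Then every channel with $D(K)\ge1+\varepsilon$ has an $M$-level quantizer with $D(qK)>1$.*

*Proof.* Let $\mathbf y^m=\sup S_m$. Each $F_{st}$ is continuous, monotone and involves only two coordinates, so $F(\mathbf y^m)$ equals the left side of (4). Choose $\varepsilon'\in(0,\varepsilon)$ with $F(\mathbf y^m)<\varepsilon'$ for all $m$.

Call $s$ *full* in $S_m$ if the type of $S_m$ has $r_s=1$. Define
$$w^m_s=\begin{cases}1,&s\text{ full in }S_m,\\ y^m_s-\varepsilon',&\text{otherwise.}\end{cases}$$

We first check that every cell is dominated. By (2), $F(\mathbf r(B))\le-\varepsilon'$ for all cells once $n$ is large. Clipping the coordinates of $\mathbf r(B)+\varepsilon'\mathbf 1$ to $[0,1]$ therefore gives a packing. This packing lies below some $\mathbf r$ in some $S_m$. If $s$ is not full, then $r_s<1$, so $r_s(B)+\varepsilon'\le r_s\le y^m_s$. If $s$ is full, then $r_s(B)\le1=w_s^m$. Hence $\mathbf r(B)\le\mathbf w^m$.

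We next check that $F_{st}(w^m_s,w^m_t)<0$ for every pair.

- If neither index is full, the value is at most $F(\mathbf y^m)-\varepsilon'<0$.
- If both are full, the value is $1-D_+(s,t)$. It is nonpositive because $S_m$ consists of packings, and nonzero by our standing assumption.
- If only $s$ is full, then $F_{st}(1,y^m_t)\le0$ by continuity. The minimizer $\lambda$ at this point is below one, because $\lambda=1$ gives the value $1$. Hence $F_{st}(1,y^m_t-\varepsilon')\le-(1-\lambda)\varepsilon'<0$.

The lemma now follows from (3). ∎

*Proof of Theorem 4.6.* By Lemma 4.13 and Theorem 3.2, it suffices to cover $\mathcal M$, type by type, with $(C+o(1))\varepsilon^{-\nu}$ sets satisfying (4).

We use a second set of coordinates, $\xi_i=\int^{x_i}\sum_{s\in\Gamma_i}|\dot r_s|$. Each ranges over an interval of length at most $k$. The radii are 1-Lipschitz in these coordinates. Hence the packings of one type in a $\xi$-cube of side $\varepsilon/2$ satisfy (4). The types with $j(\tau)<\nu$ therefore need only $O(\varepsilon^{-(\nu-1)})$ sets.

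Now let $j(\tau)=\nu$ and fix $\eta\in(0,1)$. By Lemma 4.3, $\Omega_\tau$ is Jordan measurable. The same holds in the $\xi$-coordinates, since the change of variables is a diffeomorphism between bounded open boxes.

Choose a finite union $R_\tau$ of closed boxes in the interior of $\Omega_\tau$ such that $\Omega_\tau\setminus R_\tau$ has $\xi$-volume below $\eta$. Its $\theta$-volume is then also below $\eta$. This remainder is covered by at most $(\eta+o(1))(2/\varepsilon)^\nu$ of the $\xi$-cubes.

Cut $R_\tau$ by a grid of $\theta$-cubes of side $(1-\eta)\varepsilon$. By Lemma 4.5, every piece satisfies (4) when $\varepsilon$ is small. The number of pieces is
$$\big(\mathrm{vol}_\theta(R_\tau)+o(1)\big)\big((1-\eta)\varepsilon\big)^{-\nu}.$$
Summing over the types gives
$$\limsup_{\varepsilon\to0}\varepsilon^\nu M^*(\varepsilon)\le(1-\eta)^{-\nu}C+O(\eta).$$
Let $\eta\to0$. ∎

### 4.5 Converse results

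When the quantizers differ between vertices, the quantized model is no longer a DBM, so Theorem 3.2 does not apply. We prove the impossibility statement we need directly. The proof adapts the argument of Abbe and Sandon (2015), which reveals the labels outside a sparse set of vertices.

**Lemma 4.14.** *Let $F_{st}(x,y)>0$ and $\delta>0$. Consider deterministic maps $q_v$. Suppose that, uniformly over at least $\delta n$ vertices $v$, some level of $q_v$ has probability at least $n^{x-1-o(1)}$ under $K_s$ and at least $n^{y-1-o(1)}$ under $K_t$. Then the probability of exact recovery tends to zero, uniformly over estimators and such maps. The same holds along any subsequence on which the hypothesis holds.*

*Proof.* Fix a set $V_0$ of $\lfloor n/\log^2n\rfloor$ of these vertices. Generate the edges inside $V_0$ in two steps. First, each pair becomes a candidate with probability $Q_{\max}\log n/n$, independently of everything else. Second, a candidate $\{v,v'\}$ is kept with probability $Q_{X_vX_{v'}}/Q_{\max}$.

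Let $V\subseteq V_0$ consist of the vertices in no candidate pair. Reveal the candidates and all labels outside $V$. A vertex of $V_0$ lies in a candidate pair with probability $O(1/\log n)$. So with probability $1-o(1)$, we have $|V|\ge|V_0|/2$, and each community $\ell$ has $(p_\ell+o(1))n$ vertices outside $V_0$. Condition on revealed information with these properties.

The triples consisting of label, level and neighborhood are now independent across $v\in V$. They are also independent of the remaining observations. The best probability of finding all labels in $V$ is therefore $\prod_{v\in V}(1-e_v)$, where $e_v$ is the Bayes error at $v$. The level of $v$ and its numbers of neighbors in each community form a sufficient statistic for $X_v$.

Let $\mathbf z$ attain the maximum in Lemma 3.3(5), and put $d_\ell=\lfloor z_\ell\log n\rfloor$. Given $X_v=i$, the neighbor counts are independent binomials with means $(\mu_{i,\ell}+o(1))\log n$. By Stirling's formula, they equal $\mathbf d$ with probability $n^{-I_i(\mathbf z)+o(1)}$.

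On observing $\mathbf d$ and the given level, any decision is wrong for at least one of $s$ and $t$. Hence
$$e_v\ge n^{\min\{x-I_s(\mathbf z),\,y-I_t(\mathbf z)\}-1-o(1)}=n^{F_{st}(x,y)-1-o(1)}.$$
Allowing a permutation of the labels costs a factor of at most $k!$. The success probability is thus at most $k!\exp(-n^{F_{st}(x,y)-o(1)})+o(1)$. ∎

**Lemma 4.15.** *Let $\mathbf y^1,\dots,\mathbf y^N\in\mathbb R^k$ satisfy $F(\mathbf y^i\vee\mathbf y^j)>0$ for all $i\ne j$. Suppose that there are probability measures $\pi_1,\dots,\pi_N$, depending on $n$, with*
$$K_s\ge n^{y^i_s-1-o(1)}\,\pi_i\qquad\text{for all }s\text{ and }i.$$
*Then every scheme with fewer than $N$ levels has exact recovery probability tending to zero.*

*Proof.* Condition on the randomness of the scheme. For each $v$ and $i$, choose a level of $q_v$ whose $\pi_i$-probability is at least $1/N$. At each vertex, two indices $i\ne j$ choose the same level. That level has exponent vector at least $\mathbf y^i\vee\mathbf y^j-o(1)$. One pair $\{i,j\}$ occurs at $n/N^2$ or more vertices, so Lemma 4.14 applies. There are finitely many pairs, so the bound is uniform in the randomness. ∎

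Neither lemma uses finiteness of the original alphabet.

*Proof of Theorem 4.7.* Call packings $\mathbf r^1,\dots,\mathbf r^N$ *$\varepsilon$-separated* if $F(\mathbf r^i\vee\mathbf r^j)>\varepsilon$ for all $i\ne j$. Given such packings, define a channel on $\{u_1,\dots,u_N\}\cup[k]$, for large $n$, by
$$K_s(u_i)=n^{r^i_s-\varepsilon-1},\qquad K_s(s)=1-\sum_iK_s(u_i).\tag{5}$$
Each symbol in $[k]$ occurs in only one community and contributes nothing to (1). Hence $D(K)\ge1+\varepsilon$. Lemma 4.15, with $\mathbf y^i=\mathbf r^i-\varepsilon\mathbf 1$ and $\pi_i$ the point mass at $u_i$, shows that every scheme with fewer than $N$ levels fails. It remains to find large separated families.

Fix $\eta>0$, and take the sets $R_\tau$ from the proof of Theorem 4.6. In each, select the points of a $\theta$-grid of mesh $(1+\eta)\varepsilon$. The total number of points is at least
$$\big(C-O(\eta)-o(1)\big)\big((1+\eta)\varepsilon\big)^{-\nu}.$$

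We claim that the corresponding packings are $\varepsilon$-separated when $\varepsilon$ is small. The sets $\mathbf r(R_\tau)$ are disjoint compact subsets of $\mathcal M$. By Lemma 4.5, there is a $\delta_0>0$, independent of $\varepsilon$, such that any two distinct packings in their union at distance below $\delta_0$ have the same type and satisfy
$$F(\mathbf r\vee\tilde{\mathbf r})>\frac{\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|_\infty}{1+\eta}.$$
For distinct grid points, the right side is at least $\varepsilon$.

Any two distinct maximal packings satisfy $F(\mathbf r\vee\tilde{\mathbf r})>0$, since otherwise $\mathbf r\vee\tilde{\mathbf r}$ would be a larger packing. By compactness, this quantity is bounded away from zero over pairs in the union at distance at least $\delta_0$. This proves the claim. Letting $\eta\to0$ gives separated families of size $(C-o(1))\varepsilon^{-\nu}$.

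Finally, we show that $C>0$. Take a packing that realizes $\nu$ in Definition 4.1, and move each of its $\nu$ touching pairs independently along a short arc of its contact curve. All other constraints between positive radii are strict, so we still have packings.

By Lemma 3.3(4), a grid on these arcs whose mesh is a large constant multiple of $\varepsilon$ is $\varepsilon$-separated. Hence $M^*(\varepsilon)\ge c_0\varepsilon^{-\nu}$ for some $c_0>0$. Theorem 4.6 then gives $C\ge c_0$. ∎

## 5 Applications

### 5.1 Fixed likelihood-ratio rules

The codebook of Theorem 4.6 is adapted to the graph parameters, and that of Theorem 4.8 to the channel. For $k\ge3$, some adaptation is necessary.

A *fixed rule* is a sequence of maps from the probability simplex to $[M]$ that do not depend on $P$, $\mathbf Q$ or $K$. It is applied to the normalized likelihood vector $(K_s(u)/\sum_tK_t(u))_{s\in[k]}$.

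**Proposition 5.1.** *The least number of levels of a fixed rule that permits exact recovery for all $(P,\mathbf Q,K)$ with $D(K)\ge1+\varepsilon$ is $\Theta(\varepsilon^{-(k-1)})$.*

*Proof.* For the upper bound, output the $\gamma$-cell with $\gamma=n^{\varepsilon/2}$. There are $O(\varepsilon^{-(k-1)})$ cells, and Lemma 4.12 gives $D(qK)\ge1+\varepsilon/2$.

For the lower bound, fix for each $s<k$ the model of Example 4.11 whose only hard pair is $\{s,k\}$. For $\mathbf h\in[0,\delta]^{k-1}\times\{0\}$, put
$$\mathbf r^{(s)}(\mathbf h)=\mathbf h-F_{sk}(h_s,0)\mathbf 1 .$$
If the constant $\delta$ is small, this vector is close to $D_+(s,k)\mathbf 1$. It is then a packing in that model, with $s$ and $k$ touching and $r_s-r_k=h_s$. By Lemma 3.3(4), there is a $c_0>0$ with
$$F\big(\mathbf r^{(s)}(\mathbf h)\vee\mathbf r^{(s)}(\tilde{\mathbf h})\big)\ge c_0|h_s-\tilde h_s|.$$

Take a grid of vectors $\mathbf h$ with mesh $2\varepsilon/c_0$. It has order $\varepsilon^{-(k-1)}$ points. Associate with $\mathbf h$ the likelihood vector proportional to $(n^{h_t})_{t\in[k]}$. If the rule has fewer levels than there are grid points, then two fixed points $\mathbf h,\tilde{\mathbf h}$ share a level for infinitely many $n$.

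Choose $s$ with $h_s\ne\tilde h_s$. In the corresponding model, form the channel (5) from $\mathbf r^{(s)}(\mathbf h)$ and $\mathbf r^{(s)}(\tilde{\mathbf h})$. It has $D(K)\ge1+\varepsilon$, and the rule merges $u_1$ and $u_2$ along a subsequence. By Lemma 4.14, exact recovery fails. ∎

### 5.2 Gaussian data

A particular channel can need far fewer symbols than the worst one. Take Example 4.10 with $k=2$, and let
$$K_1=\mathcal N\big(\sqrt{2c\log n},1\big),\qquad K_2=\mathcal N\big(-\sqrt{2c\log n},1\big).$$
Definition 2.2 applies with measurable maps on $\mathbb R$. Without quantization, the threshold is $c+D_+=1$ (Abbe, Fan and Wang, 2022).

**Proposition 5.2.** *Let $c=1-D_++\varepsilon$ and $V=\sqrt{ab}\,\log^2(a/b)$. As $\varepsilon\to0$,*
$$M(K)\sim\frac{\pi}{\sqrt\varepsilon}\left(\frac1{1-D_+}+\frac8V\right)^{-1/2}.$$

*Proof.* Put $A_1(y)=1-(y-\sqrt c)^2$ and $A_2(y)=1-(y+\sqrt c)^2$. On a unit interval around $y\sqrt{2\log n}$, the density of $K_s$ is $n^{A_s(y)-1+o(1)}$. For $-\sqrt c\le y\le\tilde y\le\sqrt c$, define
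$$g(y,\tilde y)=F_{12}(A_1(\tilde y),A_2(y)).$$
This function controls $M(K)$ from both sides.

- Suppose that $-\sqrt c=y_0<\dots<y_M=\sqrt c$ and $g(y_{j-1},y_j)<0$ for all $j$. Cut $\mathbb R$ at the points $y_j\sqrt{2\log n}$ with $0<j<M$. The exponent vector of the $j$-th interval tends to $(A_1(y_j),A_2(y_{j-1}))$. By (1) and Theorem 3.2, $M(K)\le M$.
- Suppose that $y_1<\dots<y_N$ and $g(y_j,y_{j+1})>0$ for all $j<N$. By monotonicity, $g(y_i,y_j)>0$ for all $i<j$. Lemma 4.15, with the $\pi_i$ uniform on the unit intervals, gives $M(K)\ge N$.

Taking $\lambda=1/2$ shows that $g(y,y)\le-\varepsilon-y^2$. Since $g$ is Lipschitz, the region outside $[-\eta,\eta]$ can be crossed in $O_\eta(1)$ steps with $g<0$.

We have $\psi'(1/2)=0$ and $\psi''(1/2)=-V$. Hence, as $x_1-x_2\to0$,
$$F_{12}(x_1,x_2)=\frac{x_1+x_2}2-D_+-(1+o(1))\frac{(x_1-x_2)^2}{2V}.$$
Put $\kappa=1+8c/V$. Combining this expansion with Lemma 3.3(2), we find that on $[-\eta,\eta]$,
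$$g(y,\tilde y)=-\varepsilon-(\kappa+o(1))y^2+(\sqrt c+o(1))(\tilde y-y).$$
Here and below, $o(1)$ tends to zero with $\eta$, uniformly for small $\varepsilon$.

Let $\Phi(y)=\int_0^y\sqrt c\,(\varepsilon+\kappa t^2)^{-1}dt$. The derivative of $\log(\varepsilon+\kappa y^2)$ with respect to $\Phi$ is $2\kappa y/\sqrt c=O(\eta)$. So for steps with $\Phi(\tilde y)-\Phi(y)\le2$,
$$g(y,\tilde y)=(\varepsilon+\kappa y^2)\big(\Phi(\tilde y)-\Phi(y)-1+o(1)\big).$$

Fix $\delta\in(0,1)$ and then take $\eta$ small. Steps of $\Phi$-length at most $1-\delta$ have $g<0$, and steps of length $1+\delta$ have $g>0$. As $\varepsilon\to0$, the $\Phi$-length of $[-\eta,\eta]$ is asymptotic to $\pi\sqrt{c/(\kappa\varepsilon)}$. Apply the two bounds on $M(K)$ and let $\delta\to0$. ∎

## 6 Conclusion

Above the Chernoff–TV threshold, a bounded number of data symbols per vertex suffices for exact recovery, however large the original files are. At distance $\varepsilon$ from the threshold, the worst-case number is asymptotic to $C\varepsilon^{-\nu}$. The exponent counts the pairs of communities whose error exponents can be traded off independently, and the constant is the volume of the corresponding family of maximal packings. Randomization and vertex-dependent quantizers improve neither.

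We have not treated graphs in which some CH-divergence equals exactly one, or margins $\varepsilon$ that shrink with $n$.
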